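\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\eE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}

\title{Exact Trade-offs for Joint Estimation and Communication over a
Gaussian Multiple Access Channel with Nested Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The receiver of a Gaussian multiple access channel decodes data and estimates
a Gaussian source. The optimal trade-off is known when all senders see the same
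scalar source without noise. We treat senders with different, possibly noisy,
Gaussian observations, assuming that the observations are nested and that only
the best informed senders have private messages.

For a scalar source, uncoded transmission combined with dirty paper coding is
optimal for any number of senders and any powers, with no symmetry or matching
condition. The source may also be an additive state if the best informed
senders see it exactly. For a vector source we find the exact region in two
cases: when the less informed senders see only the scalar state, and when there
is no state and the observable part of the source is one-dimensional given the
common observation. This determines, at every signal-to-noise ratio, the
distortion region for a bivariate Gaussian source when one sender sees both
components and the other sees one.

All these regions meet one cut-set bound. With no state and a single best
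informed sender, that bound is the exact region with feedback in all
dimensions. Without feedback it can fail when the dimension restrictions are
relaxed from one to two. The scalar result extends to hierarchies of symmetric
sensor clusters with independent noises, and then contains Gastpar's theorem on
uncoded transmission.
\end{abstract}

\section{Introduction}
A fusion center often needs two things from a shared uplink: an estimate of a
physical signal, and data that must be decoded exactly. The two tasks use the
channel differently. Signals built from the same measurement add coherently,
whereas independent data streams do not. The best compromise therefore depends
on how much of the measurement each node knows.

For one sender and a Gaussian source that is also the additive channel state,
Sutivong \textit{et al.}~\cite{scck} found the optimal scheme. It amplifies the
state and sends the data by dirty paper coding (DPC)~\cite{gp,costa}.
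Ramachandran, Pillai and Prabhakaran~\cite{rpp} proved the corresponding result
for the $N$-sender Gaussian multiple access channel (MAC), with or without the
additive state. One of their conclusions is that a node without data should
send the source uncoded. In their model every node observes the same scalar
source perfectly.

Much less is known beyond that assumption. For one sender with a noisy state
observation, Tian, Bandemer and Shamai~\cite{tbs} gave inner and outer bounds.
Frey \textit{et al.}~\cite{frey} bounded the trade-off between analog
computation and data on a MAC. Lapidoth and Ni~\cite{ln} solved a discrete MAC
with distributed causal state knowledge, for nearly lossless reconstruction.

This paper studies senders whose observations are \emph{nested}. The senders
form tiers, and each tier knows everything observed by the less informed tiers.
This happens when sensors forward their samples along a chain, or when a
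cluster head is wired to its sensors. Private messages originate in the best
informed tier. The contributions are as follows.
\begin{itemize}
\item For a scalar source we find the exact region for any number of tiers, any
observation qualities and any powers (Theorem~\ref{thm:scalar}). The source is
sent uncoded. Each tier may also be a symmetric cluster of sensors with
independent noises (Theorem~\ref{thm:cluster}).
\item For a vector source we find the exact region under either of two
one-dimensionality conditions (Theorem~\ref{thm:vector}). This solves the
bivariate problem with nested observations completely
(Corollary~\ref{cor:biv}). Neither separation nor uncoded transmission is
optimal there in general.
\item With feedback, no state and one best informed sender, the same formula is
exact in all dimensions (Theorem~\ref{thm:fb}). Without feedback it can fail in
dimension two (Proposition~\ref{prop:gap}).
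\end{itemize}

At zero rates the problem is that of sending correlated sources over a
MAC~\cite{ces}. The lossless problem with nested observations was solved by
De~Bruyn, Prelov and van der Meulen~\cite{dpm}. The lossy Gaussian results
closest to ours hold in special regimes. Gastpar~\cite{gastpar} showed that
uncoded transmission is optimal in a symmetric sensor network, and Tian
\textit{et al.}~\cite{tcds} replaced symmetry by a matching condition. Lapidoth
and Tinguely~\cite{lt} treated a bivariate source at low signal-to-noise ratio
(SNR) and in the high-SNR limit. Bross and Laufer~\cite{bl} added a one-way
link between the two encoders. An unlimited link gives exactly our bivariate
problem, and their bounds for it agree in the high-SNR limit. To our knowledge,
its solution at every SNR is new.

Our converse is a cut-set bound of the kind used in \cite{lt,bl}, with a single
test channel for all the cuts. The scheme combines the analog and DPC layers of
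\cite{scck,rpp} with Wyner--Ziv refinement of an analog signal, as in
\cite{svz}. The new step is to show that the bounds meet. We do this by sending
uncoded a suitable scalar sufficient statistic of the test channel.

\textit{Notations:} Logarithms are binary and $C(x)=\frac12\log(1+x)$. The
Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order. For a
vector or matrix divided into blocks, the subscript $\le k$ selects the first
$k$ blocks. For $x,y\in\mathbb R^L$ we write $x\lhd y$ if
$|x_{\le k}|\le|y_{\le k}|$ for every $k$.

Section~\ref{sec:sys} states the model and the results.
Sections~\ref{sec:ach} and \ref{sec:conv} prove the inner and outer bounds, and
Section~\ref{sec:eq} shows that they meet. Feedback and sensor clusters are
treated in Section~\ref{sec:ext}, and Section~\ref{sec:concl} concludes.

\section{System Model and Results}\label{sec:sys}
There are $N$ senders in $L$ nonempty tiers. Sender $j$ belongs to tier
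$\ell(j)$ and has power $P_j>0$. The tuple $(T,S,V_1,\ldots,V_L)$ is zero-mean
jointly Gaussian and is drawn independently at each channel use. Here $T$ is
the vector to be estimated and $S$ is a scalar of variance $Q>0$. The senders
of tier $k$ observe the vector $V_k$ noncausally. Nesting means that $V_{k+1}$
is a linear function of $V_k$. The output is
\begin{equation}
Y=\sum_{j=1}^N X_j+\alpha S+Z,
\end{equation}
where $\alpha\ge0$ and $Z\sim\mathcal N(0,1)$ is independent noise.

Each sender $j$ of tier~1 has a private message $W_j$ of rate $R_j$, and
$R_j=0$ for the other senders. A message $W_0$ of rate $R_0$ is known to all
senders. The messages are uniform, and independent of each other and of the
sources. \emph{Whenever $\alpha>0$, we assume that $S$ is a linear function of
$V_1$ and that $R_0=0$.}

\begin{defn}
A pair $(R,D)$ of a rate vector and a matrix is achievable if, for every
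$\epsilon>0$ and all large $n$, there are encoders with
$\eE|X_j^n|^2\le nP_j$ and a receiver that decodes all messages with error
probability at most $\epsilon$ and attains
\[
\frac1n\sum_{i=1}^n\eE\,(T_i-\hat T_i)(T_i-\hat T_i)\tp\preceq D+\epsilon I .
\]
The trade-off region $\mathcal C$ is the closure of the set of achievable
pairs.
\end{defn}

By Gram--Schmidt there is a standard normal vector
$\xi=(\xi_1,\ldots,\xi_L)$, divided into $L$ blocks, such that observing $V_k$
is the same as observing $(\xi_k,\ldots,\xi_L)$. Write
\begin{gather*}
\eE[T|V_1]=B\xi,\qquad \Sigma=\Cov(T|V_1),\\
\eE[S|V_1]=\sum_k s_k\tp\xi_k,\qquad t_k=|s_k|.
\end{gather*}
Thus $t_k^2$ is the reduction in the error variance of $S$ on passing from
tier $k+1$ to tier $k$.

A \emph{power split} consists of numbers $p_j,g_{jk}\ge0$ with
\[
p_j+\sum_{k=1}^L g_{jk}^2\le P_j,
\]
where $p_j=0$ outside tier~1 and $g_{jk}=0$ for $k<\ell(j)$. Sender $j$ spends
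power $p_j$ on its own message, and amplitude $g_{jk}$ on a signal shared by
tiers $1,\ldots,k$. Put
\[
\nu=1+\sum_jp_j,\qquad g_k=\sum_jg_{jk},\qquad h=\alpha t+g\in\mathbb R^L .
\]

\begin{theorem}\label{thm:scalar}
Let $T=S$ and $R_0=0$. Then $(R,D)\in\mathcal C$ if and only if some power
split satisfies
\begin{gather}
\sum_{j\in\cJ}R_j\le C\Bigl(\sum_{j\in\cJ}p_j\Bigr)
\quad\forall\,\cJ\subseteq\{1,\ldots,N\},\label{eq:rate}\\
D\ge Q-\frac{(t\tp h)^2}{\nu+|h|^2}.\label{eq:scalar}
\end{gather}
The region is attained with senders outside tier~1 transmitting linear
functions of their current observations.
\end{theorem}

\begin{remark}
If $L=1$ and $V_1=S$, it is best to take
$h=\alpha\sqrt Q+\sum_j\sqrt{P_j-p_j}$. This is the $N$-sender theorem
of~\cite{rpp}.
\end{remark}

For a vector source, let $\cR$ be the set of $(R,D)$ for which some power split
and some matrix $J\succeq0$ satisfy \eqref{eq:rate} and
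\begin{gather}
\tfrac12\log\det(I+J_{\le k})\le C(|h_{\le k}|^2/\nu),\quad 1\le k<L,
\label{eq:cut}\\
R_0+\tfrac12\log\det(I+J)\le C(|h|^2/\nu),\label{eq:total}\\
D\succeq\Sigma+B(I+J)^{-1}B\tp.\label{eq:dist}
\end{gather}
The matrix $J$ describes the \emph{test channel} $U=J^{1/2}\xi+Z_U$, where
$Z_U$ is independent and standard normal. The left side of \eqref{eq:cut} is
$I(\xi;U|V_{k+1})$, and the right side of \eqref{eq:dist} is $\Cov(T|U)$.

\begin{theorem}\label{thm:vector}
We always have $\mathcal C\subseteq\cR$. Equality holds in each of these cases:
\begin{enumerate}
\item[(a)] $L=2$ and $V_2=S$, with $\alpha\ge0$ and with $T$ and $V_1$ of any
dimension;
\item[(b)] $\alpha=0$ and $\Cov(\eE[T|V_1]\mid V_L)$ has rank at most one, with
any number of tiers and observations of any dimension.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:scalar} and \ref{thm:vector} are proved in
Sections~\ref{sec:ach}--\ref{sec:eq}. The next two results explain the role of
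the dimension conditions.

\begin{theorem}\label{thm:fb}
Let $\alpha=0$ and let tier~1 contain one sender. If all senders also see the
past channel outputs, the trade-off region is $\cR$, for every $L$ and in all
dimensions.
\end{theorem}

\begin{prop}\label{prop:gap}
Take $N=L=2$, $\alpha=0$, zero rates, $\xi_1,\xi_2\in\mathbb R^2$, and
\[
T=\xi_1+\sqrt{M-1}\,\xi_2,\qquad P_1=3,\qquad P_2=M^2 .
\]
For all large $M$, the point $D=I$ lies in $\cR$ but not in $\mathcal C$.
\end{prop}

The proofs are in Section~\ref{sec:fb} and Appendix~\ref{app:gap}. Thus, under
the hypotheses of Theorem~\ref{thm:fb}, feedback is useless in cases (a) and
(b). It helps in this example, where the common observation and the rank in
(b) both have dimension two.

\subsection{Connection to Correlated Sources and Sensor Networks}
Let $(T_1,T_2)$ have covariance $\Gamma$ with unit variances and correlation
$\rho$, $|\rho|<1$. Sender~2 knows $T_2$ and $W_0$. Sender~1 knows these, and
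also $T_1$ and $W_1$. There is no additive state.

\begin{corol}\label{cor:biv}
Rates $(R_0,R_1)$ and mean squared errors $(D_1,D_2)$ lie in the trade-off
region if and only if there are $p\in[0,P_1]$ and $0\prec K\preceq\Gamma$ with
$K_{11}\le D_1$, $K_{22}\le D_2$ and
\begin{gather*}
R_1+\tfrac12\log\frac{(1-\rho^2)K_{22}}{\det K}\le C(p),\\
R_0+R_1+\tfrac12\log\frac{1-\rho^2}{\det K}\le C(\bar P),
\end{gather*}
where $\bar P=P_1+P_2+2\sqrt{(P_1-p)P_2}$. If $D_1,D_2\le1$ and
$(1-D_1)(1-D_2)\ge\rho^2$, one may take $K=\operatorname{diag}(D_1,D_2)$.
\end{corol}
\begin{IEEEproof}
Apply Theorem~\ref{thm:vector} with $K=\Cov(T|U)$ and $p=p_1+g_{11}^2$, taking
$p_1=2^{2R_1}-1$ for the direct part. For the last claim, the diagonal matrix
is feasible and maximizes both $\det K$ and $\det K/K_{22}$.
\end{IEEEproof}

\begin{remark}
Symbol-by-symbol linear transmission is not optimal here in general, since it
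keeps $D_1+D_2\ge1-|\rho|$ at every SNR. Separation is not optimal either. Take
$T=S=\xi_1+\xi_2$ with scalar blocks, $P_1=1$, $P_2=4$, $\alpha=0$ and zero
rates. The choice $h=(1,2)$ gives $D=1/2$, which could not be improved even by
revealing $\xi_2$ to the receiver. A separated system sends a common index of
rate $r_0$ computed from $\xi_2^n$, and a private index of rate $r_1$. It needs
$r_1\le C(1)$ and $r_0+r_1\le C(9)$. The conditional entropy power inequality,
used as in \cite{oohama}, gives $D\ge2^{-2r_1}(1+2^{-2r_0})\ge3/5$.
\end{remark}

The senders of a tier need not have identical observations. Suppose that tier
$k$ has $n_k$ sensors, each measuring $S$ in its own independent noise of
variance $\sigma_k^2$. A sensor sees its own measurement and all those of tiers
$k+1,\ldots,L$, but not the others in its own tier. Let $V_k$ collect the
measurements of tiers $k,\ldots,L$. Assume $\sigma_k>0$ for $k\ge2$, and equal
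powers within each tier with $\sigma_k>0$. With $V_{L+1}$ empty, put
\[
\rho_k=\frac{\Var(S|V_{k+1})}{\Var(S|V_{k+1})+\sigma_k^2},\qquad
\beta_k^2=\frac{1+(n_k-1)\rho_k}{n_k}.
\]

\begin{theorem}\label{thm:cluster}
In this network let $T=S$ and $R_0=0$. Assume either that $\sigma_1=0$, or that
$\alpha=0$ and all rates are zero. The trade-off region is given by
\eqref{eq:rate}--\eqref{eq:scalar} with
\begin{equation}\label{eq:hcl}
h_k=\alpha t_k+\sum_{\ell(j)<k}g_{jk}+\beta_k\sum_{\ell(j)=k}g_{jk},
\end{equation}
where the sensors of each noisy tier use identical splits.
\end{theorem}

A single noisy tier gives Gastpar's symmetric network~\cite{gastpar}, and a
single noiseless tier gives~\cite{rpp}. The proof is in Section~\ref{sec:cl}.

\section{Achievability}\label{sec:ach}
Fix the private powers $p=(p_j)$, and let $\mathcal G(p)$ be the set of vectors
$g$ that arise from power splits with these $p_j$.

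The scheme superposes an analog signal $u\tp\xi$, the private codewords, a
codeword of power $q_1$ shared by tier~1, and a codeword of power $q_0$ shared
by all senders. For $u=(u_1,\ldots,u_L)$ and $q_0,q_1\ge0$, define $c_k\ge0$ and
$J_a$ by
\begin{gather*}
c_k^2=|u_k-\alpha s_k|^2+q_1\mathbf 1\{k=1\}+q_0\mathbf 1\{k=L\},\\
J_a=uu\tp/(\nu+q_1).
\end{gather*}

\begin{lemma}\label{lem:inner}
Let $J=J_a+J_1+J_0$, where $J_0,J_1\succeq0$ and $J_0$ is supported on block
$L$. Suppose that $c\in\mathcal G(p)$, that \eqref{eq:rate} and \eqref{eq:dist}
hold, and that
\begin{gather}
\frac{\det(I+J_a+J_1)}{\det(I+J_a)}\le1+\frac{q_1}{\nu},\label{eq:in1}\\
\frac{2^{2R_0}\det(I+J)}{\det(I+J_a+J_1)}\le1+\frac{q_0}{\nu+q_1+|u|^2}.
\label{eq:in0}
\end{gather}
Then $(R,D)\in\mathcal C$.
\end{lemma}

\begin{IEEEproof}
Omit layers of zero power. By continuity we may assume that the remaining rate
and power conditions are strict. Use $b$ blocks of length $n$, with fresh,
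independent, rotation invariant codebooks in each block. The shared codewords
carry descriptions of the previous source block. Call a family of random
vectors in $\mathbb R^n$ \emph{typical} if its normalized inner products
converge in probability to the covariances of the corresponding Gaussian
variables.

\emph{Transmission.} Tier~1 knows $u\tp\xi$. Against this interference it uses
multiuser DPC~\cite{kss,rpp}, with private signals $\tilde X_j$ of powers $p_j$
and one virtual user $\tilde X_*$ of power $q_1$. This attains the capacity
region of the Gaussian MAC without interference. By \eqref{eq:rate}, that region
contains the private rates together with the rate $C(q_1/\nu)$ for the virtual
user. Each DPC signal is asymptotically orthogonal to the interference. Its
remaining component is isotropic, independently across users. The DPC signals
are therefore asymptotically orthogonal to each other and to all coordinates of
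$\xi$.

Let $\tilde X_0$ be a spherical codeword of power $q_0$, and put
\[
H_k=(u_k-\alpha s_k)\tp\xi_k+\tilde X_*\mathbf 1\{k=1\}
+\tilde X_0\mathbf 1\{k=L\}.
\]
This signal has power $c_k^2$ and is known to tiers $1,\ldots,k$. Choose a split
with $g=c$, and let sender $j$ transmit
\[
X_j=\tilde X_j+\sum_{k:\,c_k>0}\frac{g_{jk}}{c_k}H_k .
\]
Its power tends to $p_j+\sum_kg_{jk}^2$. The output is $Y=\tilde X_0+Y'$, with
$Y'=u\tp\xi+\tilde X_*+\sum_{j\ge1}\tilde X_j+Z$.

The vector $Y'$ is independent of the codebook of $\tilde X_0$. Nearest neighbor
decoding~\cite{lapidoth} therefore recovers $\tilde X_0$ at any rate below
$C(q_0/(\nu+q_1+|u|^2))$. The receiver subtracts it and decodes the DPC layers.
It also keeps $Y'$, which is typical for an observation of $u\tp\xi$ in noise of
variance $\nu+q_1$.

\emph{Descriptions.} We need Wyner--Ziv coding~\cite{wyner} with side
information $O$ that is merely typical. Let $U=a\tp\xi+Z_U$ be scalar. Draw
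$2^{n(I(\xi;U)+\epsilon)}$ points uniformly on the sphere of radius
$\sqrt{n\Var U}$, and give them independent random bin labels. The encoder picks
the point whose correlation with the sequence $a\tp\xi$ is closest to the
intended value. By the spherical cap estimate, this correlation converges to
that value. The orthogonal component of the point is isotropic, so adding the
point to the family preserves typicality.

The decoder looks in the announced bin for a point that has nearly the intended
correlation with the linear estimate of $U$ from $O$. The side information is
independent of this codebook. So the expected number of such points in the whole
codebook is at most $2^{n(I(\xi;U)-I(O;U)+2\epsilon)}$. Since the labels are
independent, any bin rate above $I(\xi;U|O)+2\epsilon$ suffices.

Write $J_1$ and $J_0$ as sums of matrices $aa\tp$ and apply this step
successively, starting from $O=Y'$. By the chain rule, the descriptions for
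$J_1$ fit into $\tilde X_*$ because of \eqref{eq:in1}. Those for $J_0$ depend
only on $\xi_L$, so every sender knows them. They fit into $\tilde X_0$ together
with $W_0$ because of \eqref{eq:in0}. The empirical error covariance of the
linear estimate of $T$ then converges to the right side of \eqref{eq:dist}.

All codewords have squared norm $O(n)$, with zero sent after an encoding
failure. The empirical powers and errors are thus uniformly integrable and
converge in mean. Hence some deterministic choice of codebooks meets all the
constraints. The last block is not described, which costs $O(1/b)$ in
distortion. Let $n\to\infty$ and then $b\to\infty$.
\end{IEEEproof}

\section{Outer Bound}\label{sec:conv}
We prove $\mathcal C\subseteq\cR$. For a random vector $X$ belonging to a block
of length $n$, write $\|X\|^2=\eE|X|^2/n$.

\emph{The channel side.} Let $\cF_0$ be generated by $\xi^n$ and all messages.
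Let $\cF_k$ be generated by $(W_0,V_k^n)$ for $1\le k\le L$, and let $\cF_{L+1}$
be trivial. Define
\[
\Delta_{jk}=\eE[X_j^n|\cF_k]-\eE[X_j^n|\cF_{k+1}],\qquad 0\le k\le L .
\]
These differences are orthogonal for different $k$. Hence
$p_j=\|\Delta_{j0}\|^2$ and $g_{jk}=\|\Delta_{jk}\|$ form a power split.

The private messages are independent given $\cF_1$, so the $\Delta_{j0}$ are
also orthogonal for different $j$. Reveal $\cF_1$ and the messages outside $\cJ$
to the receiver. Fano's inequality and the Gaussian maximum entropy bound then
give \eqref{eq:rate} up to $o(1)$.

For $k\ge1$, the $k$th difference of $\sum_jX_j^n+\alpha S^n$ has norm at most
$h_k$, by the triangle inequality. Therefore
\begin{equation}\label{eq:chan}
\tfrac1n I(\cF_0;Y^n|\cF_{k+1})\le\tfrac12\log(\nu+|h_{\le k}|^2).
\end{equation}

\emph{The source side.} Let $K$ be the time average of the error covariance of
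the conditional mean estimate of $\xi$ from $Y^n$. Then $K\preceq I$, and
$K\succ0$ because $I(\xi^n;Y^n)$ is finite. Put $J=K^{-1}-I$. The sequence
$T-B\xi$ is independent of $(\xi^n,Y^n)$, so \eqref{eq:dist} holds up to $o(1)$.

Given $\cF_{k+1}$ and $Y^n$, the estimation errors in the blocks beyond $k$ are
known. Regressing the other errors on them leaves the Schur complement
$(I+J_{\le k})^{-1}$ as the average covariance. Maximum entropy gives
\begin{equation}\label{eq:src}
\tfrac1nI(\xi^n;Y^n|\cF_{k+1})\ge\tfrac12\log\det(I+J_{\le k}).
\end{equation}

Let $R_{\rm sum}=\sum_{j\ge1}R_j$. Combine \eqref{eq:chan} and \eqref{eq:src}
with the chain rule and Fano's inequality. The splits and the matrices $J$ stay
in a compact set, so we may pass to a limit. We obtain \eqref{eq:rate},
\eqref{eq:dist} and, for $1\le k\le L$,
\begin{multline}\label{eq:raw}
R_{\rm sum}+R_0\mathbf 1\{k=L\}+\tfrac12\log\det(I+J_{\le k})\\
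\le\tfrac12\log(\nu+|h_{\le k}|^2).
\end{multline}

\emph{Removing excess private power.} Choose a minimal vector $p'\le p$
satisfying \eqref{eq:rate}. Every $j$ then belongs to a set $\cJ$ whose
constraint is tight. The function $\cJ\mapsto2^{2\sum_{\cJ}R_j}-1$ is
supermodular, so a union of tight sets is tight. Hence
$1+\sum_jp_j'=2^{2R_{\rm sum}}$.

Replace $p_j$ by $p_j'$ and $g_{j1}^2$ by $g_{j1}^2+p_j-p_j'$. This is again a
power split. Expanding the square shows that $h_1^2$ grows by at least
$\sum_j(p_j-p_j')$, so \eqref{eq:raw} still holds. Now $\nu=2^{2R_{\rm sum}}$,
and \eqref{eq:raw} is exactly \eqref{eq:cut}--\eqref{eq:total}. The set $\cR$ is
closed by the same compactness, so $\mathcal C\subseteq\cR$.

\section{Equivalence of Inner and Outer Bounds}\label{sec:eq}
The outer bound controls only the cumulative received powers $|h_{\le k}|^2$.
The first lemma shows that the senders' power constraints have the same form.
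It is a finite-dimensional case of Lance's interpolation theorem for triangular
operators~\cite{lance}.

\begin{lemma}\label{lem:dom}
If $g\in\mathcal G(p)$, $c\ge0$ and $c\lhd g$, then $c\in\mathcal G(p)$.
\end{lemma}
\begin{IEEEproof}
Suppose that $g$ and $c$ agree in their first $k-1$ entries, so that
$c_k\le g_k$. If $k<L$ and $c_k<g_k$, put $y^2=g_k^2+g_{k+1}^2-c_k^2$ and
\[
A=\begin{pmatrix}c_k/g_k&0\\ (g_k^2-c_k^2)/(g_ky)&g_{k+1}/y\end{pmatrix}.
\]
Then $A$ maps $(g_k,g_{k+1})$ to $(c_k,y)$, and $A\tp$ maps it back. Its
singular values are therefore $1$ and $\det A\le1$.

Apply $A$ to $(g_{jk},g_{j,k+1})$ for every sender. Since $A$ is a nonnegative
lower triangular contraction, the result is a power split. The new $g$ agrees
with $c$ in $k$ entries and still satisfies $c\lhd g$. For $k=L$, scale down the
last entry.
\end{IEEEproof}

The second lemma accounts for the free amplitude that the state contributes.
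Put $\varphi(x)=(t\tp x)^2/(\nu+|x|^2)$.

\begin{lemma}\label{lem:beam}
If $g\ge0$ and $x\lhd\alpha t+g$, there is $c\ge0$ with $c\lhd g$ and
$\varphi(\alpha t+c)\ge\varphi(x)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:beam}.
\end{IEEEproof}

Fix a point of $\cR$, with its split and its test channel $U$. For a unit vector
$w$, put $v=J^{1/2}w$. Then $w\tp U$ is an observation of $v\tp\xi$ in unit
noise, and
\begin{equation}\label{eq:proj}
vv\tp\preceq J,\qquad 1+|v_{\le k}|^2\le\det(I+J_{\le k}).
\end{equation}
The analog layer will reproduce this observation. The three cases differ in the
variable for which $w\tp U$ is chosen to be sufficient.

\noindent\textbf{Case 1} (Theorem~\ref{thm:scalar}): Choose $w$ so that
$\eE[S|U]$ is a multiple of $w\tp U$, and put $x_k=\sqrt\nu\,|v_k|$. By
\eqref{eq:dist} and the Cauchy--Schwarz inequality in each block,
\[
D\ge Q-\frac{(\sum_ks_k\tp v_k)^2}{1+|v|^2}\ge Q-\varphi(x).
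\]
By \eqref{eq:cut}, \eqref{eq:total} and \eqref{eq:proj}, we have $x\lhd h$.
Lemmas~\ref{lem:beam} and \ref{lem:dom} now give a split with the same $p$ that
satisfies \eqref{eq:scalar}.

Conversely, take a split satisfying \eqref{eq:rate}--\eqref{eq:scalar}. Put
$u_k=h_ks_k/t_k$ if $t_k>0$, and $u_k=0$ otherwise. Lemma~\ref{lem:inner} with
$q_0=q_1=0$ and $J_0=J_1=0$ gives distortion at most $Q-\varphi(h)$. No shared
codeword is used, so the senders outside tier~1 are linear.

\noindent\textbf{Case 2} (Theorem~\ref{thm:vector}(a)): Here $S=\sqrt Q\,\xi_2$
and $h=(g_1,a+g_2)$, with $a=\alpha\sqrt Q$. Let $d=\det(I+J_{\le1})$, and
define $y\ge0$ by $\nu\det(I+J)=\nu d+y^2$. Conditions
\eqref{eq:cut}--\eqref{eq:total} become
\begin{gather}
\nu(d-1)\le g_1^2,\label{eq:c21}\\
2^{2R_0}(\nu d+y^2)\le\nu+g_1^2+(a+g_2)^2.\label{eq:c22}
\end{gather}
If $y<a$, then $\alpha>0$ and so $R_0=0$. In that event increase the last
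diagonal entry of $J$ until $y=a$. This leaves $d$ unchanged and preserves
\eqref{eq:dist}, and \eqref{eq:c22} then follows from \eqref{eq:c21}. So we may
assume $y\ge a$.

Choose $w$ so that $\eE[\xi_2|U]$ is a multiple of $w\tp U$, with the sign that
makes $v_2\ge0$. Then $I(\xi_2;w\tp U)=I(\xi_2;U)$, that is,
\begin{equation}\label{eq:suff}
\frac{1+|v|^2}{1+|v_1|^2}=\frac{\det(I+J)}{d}.
\end{equation}
In Lemma~\ref{lem:inner} take
\begin{gather*}
\nu+q_1=\frac{\nu d}{1+|v_1|^2},\qquad u=\sqrt{\nu+q_1}\;v,\\
q_0=(2^{2R_0}-1)\,\nu\det(I+J),\\
J_1=J-vv\tp,\qquad J_0=0 .
\end{gather*}
By \eqref{eq:proj}, $q_1\ge0$ and $J_1\succeq0$. By \eqref{eq:suff},
\[
\nu+q_1+|u_1|^2=\nu d,\qquad \nu+q_1+|u|^2=\nu\det(I+J).
\]
Thus $u_2=y$, and \eqref{eq:in1}--\eqref{eq:in0} hold with equality.

It remains to check the powers. We have $c_1^2=\nu(d-1)$ and
$c_2^2=(y-a)^2+q_0$. By \eqref{eq:c21}, $e:=g_1^2-c_1^2\ge0$. If $\alpha=0$,
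then \eqref{eq:c22} says that $c_2^2\le e+g_2^2$. If $\alpha>0$, then $q_0=0$
and \eqref{eq:c22} gives
\[
y\le\sqrt{e+(a+g_2)^2}\le a+\sqrt{e+g_2^2},
\]
with the same conclusion. Hence $c\lhd g$, and Lemma~\ref{lem:dom} applies.

\noindent\textbf{Case 3} (Theorem~\ref{thm:vector}(b)): By the rank condition,
$B\xi$ is a linear function of $(\tau,\xi_L)$ for some scalar linear function
$\tau$ of $\xi_{\le L-1}$. Put $\tilde U=U-\eE[U|\xi_L]$, which has nonsingular
covariance. Choose $w$ so that $\eE[\tau|\tilde U]$ is a multiple of
$w\tp\tilde U$.

Complete $w\tp U$ to an invertible linear function $(w\tp U,FU)$ of $U$, such
that $F\tilde U$ is standard normal and uncorrelated with $w\tp\tilde U$. By the
choice of $w$, $F\tilde U$ is also uncorrelated with $\tau$. It is therefore
independent of $(\tau,\xi_L,w\tp U)$.

Write $FU=G\xi_L+F\tilde U$, and replace $F\tilde U$ by fresh standard normal
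noise. This gives a test channel $U'$ with matrix $J'=vv\tp+J_0$, where $J_0$
equals $G\tp G$ on block $L$. The replacement does not change the joint law with
$(\tau,\xi_L)$. So $J'$ satisfies \eqref{eq:dist}, and
$I(\xi_L;U')=I(\xi_L;U)$. Also $I(\xi;U'|\xi_L)\le I(\xi;U|\xi_L)$ by
\eqref{eq:proj}. Hence $\det(I+J')\le\det(I+J)$.

Use Lemma~\ref{lem:inner} for $J'$, with $u=\sqrt\nu\,v$, $q_1=0$, $J_1=0$ and
\[
q_0=\nu\,2^{2R_0}\det(I+J')-\nu(1+|v|^2)\ge0 .
\]
Then \eqref{eq:in1}--\eqref{eq:in0} hold with equality. For $k<L$,
\eqref{eq:cut} and \eqref{eq:proj} give
$|c_{\le k}|^2=\nu|v_{\le k}|^2\le|g_{\le k}|^2$. By \eqref{eq:total},
\[
|c|^2=\nu\,2^{2R_0}\det(I+J')-\nu\le|g|^2 .
\]
So $c\lhd g$, and Lemma~\ref{lem:dom} applies. Theorems~\ref{thm:scalar} and
\ref{thm:vector} are proved.

\section{Feedback and Sensor Clusters}\label{sec:ext}
\subsection{Proof of Theorem~\ref{thm:fb}}\label{sec:fb}
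\emph{Converse.} Let sender~1 be the sender of tier~1, and add $W_1$ to $\cF_1$.
At time $i$, decompose each input along the nested $\sigma$-fields generated by
$(\cF_k,Y^{i-1})$, $1\le k\le L+1$. Let $g_{jk}^2$ be the time average of the
second moment of the $k$th difference of sender $j$. It vanishes for
$k<\ell(j)$. Expanding the entropy of $Y^n$ by the chain rule gives
\eqref{eq:chan} with $\nu=1$. The source side is unchanged, so \eqref{eq:raw}
holds with $\nu=1$.

Since $h_1=g_{11}$, the case $k=1$ gives $g_{11}^2\ge2^{2R_1}-1$. Move this
amount of power from $g_{11}^2$ to $p_1$. The conditions defining $\cR$ follow.

\emph{Achievability.} Perturb the split so that $g_{11}>0$, and shrink $J$ and
the rates slightly, so that \eqref{eq:cut}--\eqref{eq:total} are strict. Above
the private codeword of power $p_1$, superpose $L$ independent codewords. Layer
$k$ has received power $h_k^2$ and is sent coherently by tiers $1,\ldots,k$,
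with amplitudes $g_{jk}$. Successive decoding from layer $L$ downward supports
rates whose first $k$ terms add up to $C(|h_{\le k}|^2/\nu)$. Through the
feedback, every sender decodes all layers at the end of each block.

Sender~1 quantizes each source block to a codeword $U^n$. Give these codewords
$L$ independent bin labels, the first $k$ having total rate just below
\[
\min\{C(|h_{\le k}|^2/\nu),\ I(\xi;U)+\epsilon\}.
\]
Label $k$ is sent in layer $k$ with a delay of $k-1$ blocks. By \eqref{eq:cut},
the first $k$ labels have rate above $I(\xi;U|V_{k+1})$. Tier $k+1$ therefore
recovers $U^n$ by Wyner--Ziv decoding, in time to help send label $k+1$. The
receiver recovers $U^n$ from all $L$ labels. By \eqref{eq:total}, the unused
rate can carry $W_0$. The loss in the last $L-1$ blocks is negligible, and the
codebooks are fixed as in Lemma~\ref{lem:inner}.

\subsection{Proof of Theorem~\ref{thm:cluster}}\label{sec:cl}
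\emph{Converse.} Consider a noisy tier $k$. Given $\cF_{k+1}$, any two of its
measurement sequences consist of independent Gaussian pairs with correlation
$\rho_k$. Their maximal correlation is then $\rho_k$~\cite{wit}, a fact used in
the same way in~\cite{gastpar}. Hence
\[
\Bigl\|\sum_{\ell(j)=k}\Delta_{jk}\Bigr\|^2
\le\bigl(1+(n_k-1)\rho_k\bigr)\sum_{\ell(j)=k}g_{jk}^2 .
\]
For each $i$, replace the numbers $g_{ji}$ of this tier by their root mean
square. This respects the equal power constraints and does not decrease their
sum. The right side above becomes $(\beta_k\sum_{\ell(j)=k}g_{jk})^2$. So
Section~\ref{sec:conv} applies with $h$ given by \eqref{eq:hcl}.

Lemma~\ref{lem:dom} also holds for the weighted sums in \eqref{eq:hcl}. In step
$k$ of its proof, multiply the lower left entry of $A$ by $\beta_k\le1$ for the
sensors of tier $k$. This matrix is a convex combination of $A$ and its diagonal
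part, so it is still a contraction. The weighted sums are then transformed by
$A$, and identical splits remain identical. Case~1 now gives
\eqref{eq:rate}--\eqref{eq:scalar}.

\emph{Achievability.} Each sensor of a noisy tier $k$ subtracts from its
measurement the conditional mean given $V_{k+1}$, and normalizes the result to
unit variance. By symmetry, these $n_k$ variables add up to
$n_k\beta_k\,s_k\tp\xi_k/t_k$. Each sensor sends its variable with gain
$g_{jk}$, in place of its tier-$k$ signal in Case~1. This produces the
amplitudes \eqref{eq:hcl}, and the rest of the scheme is unchanged.

\section{Conclusion}\label{sec:concl}
Nested observations allow exact solutions at every SNR, with no matching between
sources and powers. In the cases solved here, one analog signal carries the part
of the description that neither tier~1 alone nor all senders together can
deliver digitally without loss. With feedback, interaction can take over this
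role in any dimension.

Three questions are not settled here: the general nested vector problem without
feedback, private messages at the less informed senders, and positive data rates
when no sender sees all the measurements. Proposition~\ref{prop:gap} shows that
the first of these needs a stronger converse.

\appendices
\section{Proof of Lemma~\ref{lem:beam}}\label{app:beam}
The case $t=0$ is trivial. By compactness we may assume that all $g_k>0$. Put
$h=\alpha t+g$. We may also assume that $x$ maximizes $\varphi$ subject to
$x\lhd h$, and that $t\tp x>0$. Let
\[
E_k=|h_{\le k}|^2-|x_{\le k}|^2\ge0,\qquad E_0=0 .
\]
The constraints are convex and hold strictly at the origin. So there are
multipliers $\theta_k\ge0$ with $\theta_kE_k=0$ and
\begin{equation}\label{eq:kkt}
\frac{t_k}{t\tp x}=x_k\Bigl(\frac1{\nu+|x|^2}+\sum_{i\ge k}\theta_i\Bigr).
\end{equation}
Thus $x_k=r_kt_k$ with $r_k>0$, where $r_k$ is nondecreasing and
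$r_{k+1}\ne r_k$ only if $\theta_k>0$.

Multiplying \eqref{eq:kkt} by $x_k$ and summing shows that some multiplier is
positive. If $\theta_m$ is the first, then
\[
r_1|t_{\le m}|=|x_{\le m}|=|h_{\le m}|>\alpha|t_{\le m}| .
\]
So every $r_k$ exceeds $\alpha$, and $c=x-\alpha t$ is nonnegative.

Put $\omega_k=1-\alpha/r_k>0$. Since $\alpha t_k=(\alpha/r_k)x_k$,
\[
g_k^2-c_k^2=\omega_k(h_k^2-x_k^2)+\frac{\alpha}{r_k}(h_k-x_k)^2 .
\]
Summation by parts gives
\begin{align*}
|g_{\le k}|^2-|c_{\le k}|^2&\ge\sum_{i\le k}\omega_i(E_i-E_{i-1})\\
&=\omega_kE_k-\sum_{i<k}(\omega_{i+1}-\omega_i)E_i .
\end{align*}
The last sum vanishes, because $\omega_{i+1}\ne\omega_i$ forces $E_i=0$. Hence
$c\lhd g$.

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
The matrix $J=(1-1/M)B\tp B$ gives $\Cov(T|U)=I$, with
$\det(I+J_{\le1})\le4$ and $\det(I+J)=M^2$. With $h=(\sqrt3,M)$, the point lies
in $\cR$.

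Suppose it lies in $\mathcal C$ for arbitrarily large $M$, and choose for each
such $M$ a code with $\epsilon=1/M$. Below, $o(1)$ refers to $M\to\infty$, and
$\mathsf h$ denotes differential entropy. Entropies, informations and expected
inner products are divided by $n$. Regard
\[
\Xi=\xi_1^n,\qquad A=\sqrt{M-1}\,\xi_2^n,\qquad T=\Xi+A
\]
as vectors in $\mathbb R^{2n}$, and write $Y$ for $Y^n$. The error $E=T-\hat T$
satisfies $\|E\|^2\le2+o(1)$.

\emph{Step 1: the error is nearly orthogonal to $\Xi$.} The power constraints
give $I(\Xi,A;Y)\le\log M+o(1)$. The Gaussian rate-distortion bound gives
$I(T;Y)\ge\log M-o(1)$. The white Gaussian vector $\zeta=\Xi-T/M$ is independent
of $T$, so
\[
I(\zeta;T,Y)=I(\Xi,A;Y|T)=o(1).
\]
The rate-distortion bound for $\zeta$ now gives $\|\eE[\zeta|T,Y]\|=o(1)$. Since
$E$ is a function of $(T,Y)$ and $\|T/M\|=o(1)$, we get
$\langle\Xi,E\rangle=o(1)$.

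\emph{Step 2: the first cut is tight.} As $A-\hat T=E-\Xi$, Step~1 gives
\[
\|A-\hat T\|^2\le4+o(1),\qquad \|\Xi+\tfrac12(A-\hat T)\|^2\le1+o(1).
\]
The second bound implies $I(\Xi;Y|A)\ge1-o(1)$. The input $X_2^n$ is a function
of $A$, so we also have
\begin{equation}\label{eq:one}
I(\Xi;Y|A)=\mathsf h(Y|A)-\mathsf h(Z)\le C(3)=1 .
\end{equation}
Consequently $\mathsf h(Y|A)=\frac12\log(8\pi e)+o(1)$, and
\begin{align*}
\mathsf h(A|Y)&=\mathsf h(A)-I(\Xi,A;Y)+I(\Xi;Y|A)\\
&\ge\log(4\pi e)-o(1).
\end{align*}

\emph{Step 3: a second output adds little.} Let $Y'$ be a conditionally
independent copy of $Y$ given $A$, and let $\hat T'$ be the corresponding
estimate. The input of sender~2 cancels in $Y-Y'$, so $\|Y-Y'\|^2\le8$. Hence
\[
I(A;Y'|Y)\le\mathsf h(Y'-Y)-\mathsf h(Y'|A)\le\tfrac12+o(1).
\]
Put $\bar A=\eE[A|Y,Y']$. Maximum entropy in dimension $2n$ gives
$\|A-\bar A\|^2\ge2\sqrt2-o(1)$. By orthogonality,
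$\|\bar A-\hat T\|^2\le4-2\sqrt2+o(1)$, and the same holds for $\hat T'$. So
$H=\hat T-\eE[\hat T|A]$ satisfies, for large $M$,
\[
\|H\|^2=\tfrac12\|\hat T-\hat T'\|^2\le8-4\sqrt2+o(1)<3 .
\]

Finally, $\langle\Xi,H\rangle=\langle\Xi,T-E\rangle=2+o(1)$. Thus
$\|\Xi-\frac23H\|^2\le\frac23+o(1)$. Since $H$ is a function of $(A,Y)$, this
forces $I(\Xi;Y|A)\ge\log3-o(1)$, which contradicts \eqref{eq:one}.

\end{document}
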